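# Worst-Case Error of Uniform-Prior Estimation of Unattributed Histograms and a Converse to Hartigan's Theorem for I.I.D. Noise

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A user of sanitized data who knows only a constraint on the true data can put a uniform prior on the constraint set and report the posterior mean. Lin and Kifer [12] did this for sorted (unattributed) histograms protected by Laplace$(1/\epsilon)$ noise. On three datasets, their estimator had at least 26% less squared error than least squares.

We determine the worst-case error of this estimator, with its cap on the counts removed. For $n$ cells, at most $d$ distinct counts and $\epsilon\le1$, the error is $\Theta(\epsilon^{-2}\min(n,d/\epsilon))$. When $\epsilon\to0$ and $\epsilon n/d$ has a positive finite limit, we find the exact leading constant. In that regime least squares is better by a factor of order $1/(\epsilon\ln(1/\epsilon))$, and the estimator can be 40% worse than the unprocessed noisy histogram.

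We then ask which noise distributions make uniform priors harmless. Hartigan showed that under Gaussian noise, the uniform prior on a convex set containing the truth never increases expected squared error. We prove that no other i.i.d. noise with a density, mean zero and finite variance has this property in all dimensions.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical databases

**Keywords:** differential privacy; unattributed histograms; posterior mean; isotonic regression

## 1. INTRODUCTION

Noisy query answers often violate constraints that the true answers satisfy. A user can project them onto the constraint set, which never increases squared error when the set is convex. Alternatively, the user can choose a prior on the set and compute the posterior mean, which also exploits knowledge of the noise distribution.

Lin and Kifer [12] gave an axiomatic argument for the second approach and tested it on sorted histograms. To avoid building in knowledge of their data, they chose the uniform prior. Their estimator is optimal on average over that prior. A user, however, has one particular histogram and would like a guarantee that covers it. This paper determines which guarantees hold.

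### 1.1 A Problematic Input

A constant vector has few sorted vectors near it, while a spread-out vector has many. The uniform prior therefore pulls equal counts apart.

**EXAMPLE 1.1.** *Take ten cells with the same count and $\epsilon=0.1$, one of the values used in [12]. Let the common count tend to infinity, and put no upper bound on counts in the prior.*

*Lowering the first $i$ cells of a candidate histogram by one keeps it sorted. It multiplies the likelihood by at least $e^{-\epsilon i}$. A similar statement holds for raising the last $10-i$ cells. As a result, the estimates of cells $i$ and $i+1$ differ in the limit by at least $1/(e^{\epsilon\min(i,10-i)}-1)$ (see Equation 5).*

*These gaps force a squared error above $1063$ for every outcome of the noise. The expected squared error of least squares is below $586$.*

### 1.2 The Worst Case

We show that this effect determines the worst-case error. For $\epsilon\le1$, a run of $\ell$ equal counts costs $\Theta(\epsilon^{-2}\min(\ell,1/\epsilon))$ in the worst case. Least squares pays about $2\epsilon^{-2}\ln\ell$ for a long run. So the Bayesian estimator wins on very long runs, but for small $\epsilon$ it loses badly on runs of length about $1/\epsilon$.

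At that length we compute the worst case exactly as $\epsilon\to0$. The main difficulty is the upper bound. Runs with nearby counts push against each other in the posterior, and we must show that no arrangement of them is asymptotically worse than a staircase with widely separated steps.

### 1.3 The Role of the Noise

For real-valued data with Gaussian noise, a uniform prior on a convex set cannot do worse than the raw data [7]. Could a data owner obtain the same guarantee from some other noise, perhaps one that satisfies $\epsilon$-differential privacy? For i.i.d. noise with a density, mean zero and finite variance, we show that the answer is no.

### 1.4 Summary of Contributions

The first three results concern the estimator of [12] without its cap on counts. Section 5.4 explains what carries over to the capped version.

- For every $\epsilon\le1$ and every list of run lengths, we find the worst-case error up to absolute constants (Theorem 5.1).
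- When $\epsilon\to0$ and $\epsilon n/d\to\lambda\in(0,\infty)$, the worst-case error is $(\Phi(\lambda)+o(1))n/\epsilon^2$ for an explicit function $\Phi$ (Theorem 5.3).
- In that regime a known estimator improves the worst case by a factor $\Omega(1/(\epsilon\ln\ln(1/\epsilon)))$. For $d\ge2$, no estimator improves it by more than $O(1/\epsilon)$ (Corollary 5.4).
- Within the class of noise distributions in Section 1.3, Hartigan's guarantee holds in all dimensions only for the Gaussian (Theorem 6.2).

**Open problems.** The estimator's error is at most a constant times that of the raw data, and we show that the constant is at least $1.4098\ldots$. We do not know whether this value is an upper bound for all finite $n$ and all $\epsilon\le1$. We also do not know which noise distributions are harmless when the only constraint is sortedness.

### 1.5 Outline

Section 2 covers related work, Section 3 fixes notation, and Section 4 reviews the estimators. The worst-case analysis is in Section 5 and the characterization of Gaussian noise is in Section 6. The longer proofs are in the appendix.

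## 2. RELATED WORK

### 2.1 Sorted histograms

Hay et al. [8] introduced the problem and the least-squares solution. Later work [2, 18, 13] designed different sanitizers and found the optimal $\ell_1$ error in terms of the number of records. We keep the Laplace sanitizer and study the estimator applied to its output. Other Bayesian and empirical Bayes treatments of sanitized data include [20, 10]. We know of no earlier worst-case analysis of the estimator of [12].

### 2.2 Isotonic regression

Sharp bounds for least squares on piecewise constant inputs are due to Bellec [1] and Soloff et al. [16]. Gao et al. [6] gave a better estimator and proved that its rate is minimax for real-valued inputs with Gaussian noise. We use these results only for comparison.

### 2.3 Uniform priors under constraints

Katz [9] treated a normal mean on a half-line, and Farrell [4] treated other location families on a half-line. Hartigan [7] covered all convex sets under Gaussian noise; see [14] for a survey. One step in our converse reuses the idea behind his theorem, which combines Stein's identity [17] with integration by parts.

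The difficulty that monotone priors have with flat regions is known qualitatively and has motivated priors with point masses [15]. Our results quantify it for the uniform prior.

### 2.4 Random partitions

The lower bound in Theorem 5.3 represents a sorted vector by conditioned independent geometric variables. This device and the resulting Bose–Einstein limit shapes come from Fristedt [5] and Vershik [19]. Our additions are the treatment of the random likelihood and the matching upper bound over all inputs.

## 3. NOTATION AND TERMINOLOGY

A *sorted histogram* is an integer vector $S$ with $0\le S(1)\le\dots\le S(n)$. A *run* is a maximal interval of cells with equal counts. The sanitizer releases
$$\tilde S=S+\xi/\epsilon,$$
where the $\xi_i$ are independent with density $\frac12e^{-|x|}$. This satisfies $\epsilon$-differential privacy [3, 8]. We assume $0<\epsilon\le1$ throughout.

The *error* of an estimator $\hat S$ at $S$ is $E\|\hat S-S\|_2^2$, with the expectation taken over the noise. The unprocessed output $\tilde S$ has error $2n/\epsilon^2$. We will need the function
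$$K(x)=E\big(|x-\xi_1|-|\xi_1|\big)=|x|+e^{-|x|}-1 .$$
Its derivative is $K'(x)=E\,\mathrm{sign}(x-\xi_1)$, which equals $1-e^{-x}$ for $x\ge0$. The letters $c$ and $C$ denote positive constants whose values may change between lines.

## 4. A REVIEW OF THE ESTIMATORS

**DEFINITION 4.1.** (Uniform-prior estimator [12]). *Given a cap $m$, the estimator $\hat S_{HMM}$ is the mean of the distribution proportional to $\exp(-\epsilon\|s-\tilde S\|_1)$ on sorted histograms $s$ with $s(n)\le m$.*

The cap in [12] makes the state space finite and is meant to lie above every true count. Unless stated otherwise, we take $m=\infty$; the distribution remains well defined. Let $R(S)$ be the error of $\hat S_{HMM}$ at $S$. For $1\le d\le n$, let $R(n,d)$ be the supremum of $R(S)$ over sorted histograms with $n$ cells and at most $d$ runs.

We compare with two estimators.

- **Least squares** $\hat S_{LS}$ projects $\tilde S$ onto the nondecreasing vectors. If the run lengths are $n_1,\dots,n_d$, its error is at most
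$$\frac2{\epsilon^2}\sum_{j=1}^d\sum_{i=1}^{n_j}\frac1i\ \le\ \frac{2d}{\epsilon^2}\Big(1+\ln\frac nd\Big).\tag{1}$$
The first expression is attained in the limit of widely separated runs [1, 16].
- **Penalized reduced isotonic regression** $\hat S_{RI}$ has error at most $Cd\epsilon^{-2}\ln\ln(16n/d)$ on inputs with at most $d$ runs. It does not need to know $d$ [6, Theorem 3.1].

## 5. WORST-CASE ERROR OF THE UNIFORM-PRIOR ESTIMATOR

### 5.1 Bounds for all run lengths

**THEOREM 5.1.** *There is an absolute constant $C$ such that, for all $\epsilon\le1$ and all $n_1,\dots,n_d\ge1$,*
$$\frac1{64\epsilon^2}\sum_{j=1}^d\min\Big(n_j,\frac1\epsilon\Big)\ \le\ \sup_S R(S)\ \le\ \frac C{\epsilon^2}\sum_{j=1}^d\min\Big(n_j,\frac1\epsilon\Big).$$
*The supremum is over sorted histograms with run lengths $n_1,\dots,n_d$. In particular, $R(n,d)=\Theta(\epsilon^{-2}\min(n,d/\epsilon))$.*

For proof see Appendix B.

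Unlike Equation 1, this bound stops growing as the runs get longer. So $\hat S_{HMM}$ has a smaller worst case than least squares once all runs are longer than $e^{C/\epsilon}$.

### 5.2 The exact constant

The two terms in the minimum meet at run length $1/\epsilon$. At that scale, the errors within a well-separated run follow a deterministic profile.

**DEFINITION 5.2.** (Error profile). *For $\lambda>0$, let*
$$\rho_\lambda(x)=\frac1{e^{K(x)+\mu}-1},\qquad \Phi(\lambda)=\frac1\lambda\int_{\mathbb R}x^2\rho_\lambda(x)\,dx,$$
*where $\mu>0$ is chosen so that $\int_{\mathbb R}\rho_\lambda=\lambda$.*

Since $K(x)\sim x^2/2$ near zero, this last integral decreases continuously from $\infty$ to $0$ as $\mu$ grows. Thus $\mu$ exists and is unique.

**THEOREM 5.3.** *Suppose $\epsilon\to0$ and $\epsilon n/d\to\lambda\in(0,\infty)$, where $d$ may be bounded or unbounded. Then*
$$R(n,d)=\big(\Phi(\lambda)+o(1)\big)\frac n{\epsilon^2}.$$

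For proof see Appendix C.

As $\lambda\to\infty$, the product $\lambda\Phi(\lambda)$ increases to the finite limit $\int x^2/(e^{K(x)}-1)\,dx$. As $\lambda\to0$ we have $\mu\to\infty$. Expanding $\exp(-e^{-|x|})$ as a series then gives
$$\frac{\Phi(0+)}2=\frac{\int x^2e^{-K(x)}dx}{2\int e^{-K(x)}dx}=\frac1{1-e^{-1}}\sum_{k\ge0}\frac{(-1)^k}{k!\,(k+1)^3}=1.4098\ldots$$

### 5.3 How much can be gained

**COROLLARY 5.4.**

*(i) Fix $\gamma<\Phi(0+)/2$. For all sufficiently small $\epsilon$, there is a sorted histogram on which the error of $\hat S_{HMM}$ is at least $\gamma$ times that of $\tilde S$.*

*(ii) In the setting of Theorem 5.3, $R(n,d)$ exceeds the worst-case error of $\hat S_{LS}$ on the same inputs by a factor of at least*
$$\frac{\lambda\Phi(\lambda)-o(1)}{2\epsilon\ln(1/\epsilon)}.$$
*It exceeds that of $\hat S_{RI}$ by a factor $\Omega_\lambda\big(1/(\epsilon\ln\ln(1/\epsilon))\big)$.*

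*(iii) For $\epsilon\le1$ and $2\le d\le n$, every estimator computed from $\tilde S$ has worst-case error at least $c\,\epsilon R(n,d)$ on these inputs.*

PROOF. For (i), apply Theorem 5.3 with a small $\lambda$. For (ii), combine it with the bounds in Section 4.

For (iii), let $p=\lceil1/\epsilon\rceil$ and set the first $n-d+1$ cells to zero. Let the $j$th remaining cell be $2jp$ or $(2j+1)p$, independently and with equal probability. The posterior odds of each choice lie in $[e^{-2},e^2]$, so each such cell has posterior variance at least $p^2/10$. Every estimator therefore has worst-case error at least $(d-1)/(10\epsilon^2)$. Theorem 5.1 gives $R(n,d)\le Cd/\epsilon^3$. $\square$

These statements do not conflict with the experiments in [12], which concern three particular datasets and $\epsilon\ge0.1$. They show that the observed improvement does not extend to all inputs.

### 5.4 The effect of the cap

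The text of [12] uses the cap $500+\max_j\tilde S(j)$, and its pseudocode uses $500+\tilde S(n)$.

Our upper bounds are proved for every cap $m\ge S(n)$, even one that depends on the noise. For either published cap, they therefore bound the error incurred on the event $m\ge S(n)$.

Our lower bounds hold for both published caps if the contribution of the last run is dropped (Appendix B, Part 2). This loss is negligible in Theorem 5.3 when $d\to\infty$. So Corollary 5.4(i) applies to the published algorithm, and so does Corollary 5.4(ii) when $d\to\infty$.

## 6. NOISE FOR WHICH UNIFORM PRIORS ARE SAFE

### 6.1 A characterization

We now consider real-valued data and general convex constraints. Let $f$ be a probability density on $\mathbb R$ with mean $0$ and finite variance $\sigma^2$. In this section the $\xi_i$ are independent with density $f$. For a closed convex set $\Theta\subseteq\mathbb R^n$ with nonempty interior, the uniform-prior estimator is
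$$\delta_\Theta(y)=\frac{\int_\Theta s\prod_if(y_i-s_i)\,ds}{\int_\Theta\prod_if(y_i-s_i)\,ds}.$$
If $\theta\in\Theta$ and $y=\theta+\xi$, the denominator is almost surely positive. This follows from the Lebesgue density theorem, because $\Theta$ has positive density at $\theta$.

**DEFINITION 6.1.** (Safe noise). *The density $f$ is safe if*
$$E\|\delta_\Theta(\theta+\xi)-\theta\|_2^2\le n\sigma^2$$
*for every $n$, every such $\Theta$, and every $\theta\in\Theta$.*

Hartigan's theorem [7] states that Gaussian densities are safe. We prove the converse.

**THEOREM 6.2.** *A density with mean zero and finite variance is safe if and only if it is Gaussian. For every other such density, the inequality fails at the apex of some closed convex cone in some dimension.*

For proof see Appendix D.

### 6.2 Discussion

Gaussian noise does not satisfy $\epsilon$-differential privacy for any finite $\epsilon$. So none of the differentially private noise distributions covered by Theorem 6.2 is safe.

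For sorted histograms, Theorem 5.1 limits the harm to a constant factor. Other constraints allow much more. Take Laplace$(1/\epsilon)$ noise, $\theta=0$, and $\Theta=\{s:s_1\ge\sum_{i\ge2}|s_i|\}$. Along each ray, the posterior density of $r=\|s\|_1$ is $r^{n-1}e^{-\epsilon r}$ times a nondecreasing function. Its mean is therefore at least $n/\epsilon$. Since $s_1\ge r/2$, the error is at least $n^2/(4\epsilon^2)$, compared with $2n/\epsilon^2$ for the raw data.

## 7. CONCLUSIONS

We found the worst-case error of the uncapped uniform-prior estimator for sorted histograms. The result is tight up to constants for all $\epsilon\le1$, and asymptotically exact when the average run length is of order $1/\epsilon$. At that length the estimator can be improved by a factor of nearly $1/\epsilon$, and it can be worse than no processing. Among i.i.d. noise distributions with a density, mean zero and finite variance, only the Gaussian rules out such harm under all convex constraints. The uniform prior is therefore a substantive modeling choice when it is applied to sanitized data.

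## 8. REFERENCES

[1] P. C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. *Ann. Statist.*, 2018.

[2] J. Blocki, A. Datta, and J. Bonneau. Differentially private password frequency lists. In *NDSS*, 2016.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

[4] R. H. Farrell. Estimators of a location parameter in the absolutely continuous case. *Ann. Math. Statist.*, 1964.

[5] B. Fristedt. The structure of random partitions of large integers. *Trans. Amer. Math. Soc.*, 1993.

[6] C. Gao, F. Han, and C.-H. Zhang. On estimation of isotonic piecewise constant signals. *Ann. Statist.*, 2020. Numbering follows the July 2018 text of arXiv:1705.06386.

[7] J. A. Hartigan. Uniform priors on convex sets improve risk. *Statist. Probab. Lett.*, 2004.

[8] M. Hay, V. Rastogi, G. Miklau, and D. Suciu. Boosting the accuracy of differentially private histograms through consistency. In *VLDB*, 2010.

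[9] M. W. Katz. Admissible and minimax estimates of parameters in truncated spaces. *Ann. Math. Statist.*, 1961.

[10] M. Kim, J. Park, and S. Jung. Enhancing differentially private mechanisms via empirical Bayes. arXiv:2606.21107, 2026.

[11] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 1962.

[12] B.-R. Lin and D. Kifer. Information preservation in statistical privacy and Bayesian estimation of unattributed histograms. In *SIGMOD*, 2013.

[13] P. Manurangsi. Tight bounds for differentially private anonymized histograms. arXiv:2111.03257, 2021.

[14] É. Marchand and W. E. Strawderman. Estimation in restricted parameter spaces: A review. In *A Festschrift for Herman Rubin*. IMS, 2004.

[15] B. Neelon and D. B. Dunson. Bayesian isotonic regression and trend analysis. *Biometrics*, 2004.

[16] J. A. Soloff, A. Guntuboyina, and J. Pitman. Distribution-free properties of isotonic regression. arXiv:1812.04249, 2018.

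[17] C. M. Stein. Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, 1981.

[18] A. T. Suresh. Differentially private anonymized histograms. In *NeurIPS*, 2019.

[19] A. M. Vershik. Statistical mechanics of combinatorial partitions, and their limit shapes. *Funct. Anal. Appl.*, 1996.

[20] O. Williams and F. McSherry. Probabilistic inference and differential privacy. In *NIPS*, 2010.

## APPENDIX

## A. AN ENTROPY INEQUALITY

Write $z=s-S$ for the deviation of a candidate histogram, and set $z_0=z_{n+1}=0$. The posterior is
$$\pi(z)\propto\exp\Big(-\sum_i|\epsilon z_i-\xi_i|\Big)\quad\text{on}\quad\Omega=\{z\in\mathbb Z^n: z_i-z_{i+1}\le g_i\text{ for }0\le i\le n\}.$$
Here $g_0=S(1)$, $g_n=m-S(n)$, and $g_i=S(i+1)-S(i)$ otherwise. We write $\langle\cdot\rangle$ for expectation under $\pi$ with $\xi$ fixed. All posterior moments are finite, and $\hat S_{HMM}-S=\langle z\rangle$.

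The upper bounds use only that $g_i\in\{0,1,\dots,\infty\}$ and that $g_i=0$ inside runs. In particular, $g_0$ and $g_n$ may depend on $\xi$. This setting is preserved when we reverse the cells and negate $z$ and $\xi$. We call this *reflection*.

Lowering $z_i$ from $k$ to $k-1$ increases the log-likelihood by
$$X_i(k)=\int_{\epsilon(k-1)}^{\epsilon k}\mathrm{sign}(t-\xi_i)\,dt .$$
This quantity lies in $[-\epsilon,\epsilon]$ and is nondecreasing in $k$.

Suppose there are $d$ runs. For $\vec k=(k_1,\dots,k_d)$, let $T_{\vec k}$ lower by one every cell of run $j$ that has $z_i\ge k_j$. Let $\Delta_{\vec k}(z)$ be the sum of $X_i(z_i)$ over the lowered cells. Let $N_{j,k}$ be the number of cells of run $j$ with $z_i=k$.

**LEMMA A.1.** *Fix $\xi$ and integers $a\ge0$ and $M\ge1$, and put $I=\{a+1,\dots,a+M\}$. Let $N_j=\sum_{k=a}^{a+M}N_{j,k}$, and let $b$ be the number of runs whose first cell has $z_i\in I$. Then*
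$$\Big\langle\min_{\vec k\in I^d}\Delta_{\vec k}\Big\rangle\le\Big\langle\sum_j\ln\Big(1+\frac{N_j}M\Big)+b\ln M\Big\rangle.\tag{2}$$
*In addition,*
$$\big\langle\Delta_{(1,\dots,1)}\big\rangle\le\Big\langle\sum_j\ln\big((N_{j,1}+1)(N_{j,1}+2)\big)\Big\rangle.\tag{3}$$

PROOF. Call $\vec k\in I^d$ *allowed* for $z$ if $k_{j+1}=k_j$ whenever the first cell of run $j+1$ has its value in $I$. At least $M^{d-b}$ vectors are allowed.

**Part 1: Allowed moves stay in $\Omega$.** Order within each run is preserved. Lowered values stay nonnegative, so the two end constraints still hold. Suppose the constraint between the last cell $i$ of run $j$ and cell $i+1$ is broken. Then it was tight, cell $i+1$ was lowered, and cell $i$ was not. Hence $k_{j+1}\le z_{i+1}\le z_i<k_j$, so $\vec k$ was not allowed.

**Part 2: Counting preimages.** Let $z'=T_{\vec k}z$. The number $N_j(z)$ is determined by $z'$, since it counts the cells of run $j$ with $a\le z'_i<a+M$.

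Given $z'$ and $k_j$, we recover $z$ on run $j$ once we know how many cells with $z'_i=k_j-1$ were lowered. There are at most $1+N_{j,k_j-1}(z')$ possibilities. Summing over $k_j\in I$ gives $M+N_j$. So at most $\prod_j(M+N_j)$ pairs $(z,\vec k)$ lead to $z'$.

Since $\pi(T_{\vec k}z)=\pi(z)e^{\Delta_{\vec k}(z)}$ for allowed moves,
$$1\ge\sum_z\ \sum_{\vec k\text{ allowed}}\frac{\pi(T_{\vec k}z)}{\prod_j(M+N_j)}\ge\Big\langle\frac{M^{d-b}\exp(\min_{\vec k}\Delta_{\vec k})}{\prod_j(M+N_j)}\Big\rangle .$$
Jensen's inequality gives Equation 2.

For $\vec k=(1,\dots,1)$, a preimage is determined by the numbers $r_j=N_{j,1}(z)$. Give it weight $\prod_j1/((r_j+1)(r_j+2))$. These weights sum to at most one, so the same argument gives Equation 3. $\square$

## B. PROOF OF THEOREM 5.1

**Part 1: The upper bound.** Let $u(x)=x^2+x^4$. We prove the stronger statement
$$E\Big\langle\sum_iu(\epsilon z_i)\Big\rangle\le C\sum_j\min(n_j,1/\epsilon).\tag{4}$$
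This suffices because $\|\langle z\rangle\|^2\le\langle\|z\|^2\rangle$. By reflection, we need only bound the terms with $z_i>0$.

For $k\ge1$, put $\kappa_k=EX_i(k)$. Since $K'(t)\ge t/(1+t)$ for $t\ge0$,
$$\kappa_k\ge\frac{\epsilon^2k}{2(1+\epsilon k)}.$$
Also, $X_i(k)=\epsilon$ unless $\xi_i>\epsilon(k-1)$, an event of probability at most $\frac32e^{-\epsilon k}$. Hence $\mathrm{Var}\,X_i(k)\le6\epsilon^2e^{-\epsilon k}$.

Let $W_{j,k}$ be the maximum of $\sum_{i\in J}(\kappa_k/2-X_i(k))$ over final segments $J$ of run $j$, including the empty one. Kingman's inequality [11] says that a random walk with i.i.d. steps of mean $-\alpha<0$ and variance $v$ has expected maximum at most $v/(2\alpha)$. It gives
$$EW_{j,k}\le12(1+\epsilon k)e^{-\epsilon k}.$$
Only cells with $\xi_i>\epsilon(k-1)$ contribute positive terms, and each contributes at most $2\epsilon$. So we also have $EW_{j,k}\le3\epsilon n_je^{-\epsilon k}$. With $w_k=(1+\epsilon k)^3$, the two bounds yield
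$$\sum_{k\ge1}w_kEW_{j,k}\le C\min(n_j,1/\epsilon).$$

The cells of a run with $z_i\ge k$ form a final segment, and they satisfy $X_i(z_i)\ge X_i(k)$. Apply Equation 2 with $M=1$ and $a=k-1$ when $k\ge2$, and Equation 3 when $k=1$. We get
$$\frac{\kappa_k}2\big\langle\#\{i:z_i\ge k\}\big\rangle\le\sum_j\big(W_{j,k}+\langle c_{j,k}\rangle\big),$$
where
$$c_{j,1}=\ln2+2\ln(1+N_{j,1}),\qquad c_{j,k}=\ln(1+N_{j,k-1})+\ln(1+N_{j,k})\quad(k\ge2).$$

Multiply by $w_k$ and sum over $k$. A cell with $x=\epsilon z_i>0$ contributes at least $\frac14\int_0^x(t+t^3)\,dt\ge u(x)/16$ to the left side. Since $w_{k+1}\le8w_k$ and $w_1\ln2\le6$,
$$\frac1{16}\Big\langle\sum_{z_i>0}u(\epsilon z_i)\Big\rangle\le\sum_j\Big(6+\sum_{k\ge1}w_kW_{j,k}+\sum_{k\ge1}10w_k\langle\ln(1+N_{j,k})\rangle\Big).$$

Subtract half of the left side from both sides. The last sum becomes $\sum_k\langle D(\epsilon k,N_{j,k})\rangle$, where
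$$D(x,N)=10(1+x)^3\Big(\ln(1+N)-\frac N{y(x)}\Big),\qquad y(x)=\frac{320(1+x)^3}{u(x)}.$$
There is an absolute constant $x_0$ such that $y(x)\le1$, and hence $D\le0$, for $x\ge x_0$. For $0<x<x_0$ we have two bounds:

- $D(x,N)\le CN$. Its sum over $k$ is at most $Cn_j$.
- $D(x,N)\le C\max(0,\ln y(x))\le C(1+\ln(x_0/x))$. Its sum over $x=\epsilon k<x_0$ is at most $C/\epsilon$.

Taking the expectation over $\xi$ proves Equation 4.

**Part 2: Separating the runs.** A *free run* of length $\ell$ is the model of Appendix A with one run and $g_0=g_\ell=\infty$. Let $r(\ell)=\epsilon^2E\|\langle z\rangle\|^2$ in this model.

Give run $j$ the count $jh$ and let $h\to\infty$. The set $\Omega$ increases to the set of integer vectors that are nondecreasing within each run. For fixed $\xi$, dominated convergence shows that $\langle z\rangle$ tends to the concatenation of the posterior means of $d$ free runs. By Fatou's lemma,
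$$\liminf_{h\to\infty}\epsilon^2R(S)\ge\sum_jr(n_j).$$

Now consider either published cap. For fixed $\xi$ and large $h$, it adds only a constraint on $z_n$ that does not depend on $h$. The first $d-1$ runs therefore have the same limit as before. This justifies the claim in Section 5.4.

**Part 3: The error of a free run.** Let $G=z_{i+1}-z_i$. Lowering the first $i$ cells is a bijection from all configurations onto those with $G\ge1$. It increases $G$ by one and multiplies $\pi$ by at least $e^{-\epsilon i}$. Thus $\langle G\rangle\ge e^{-\epsilon i}(\langle G\rangle+1)$. Together with reflection, this gives, for every $\xi$,
$$\langle z_{i+1}\rangle-\langle z_i\rangle\ge\frac1{e^{\epsilon\min(i,\ell-i)}-1}.\tag{5}$$

If $\ell\ge2$, let $p=\min(\ell,\lfloor1/\epsilon\rfloor+1)\ge2$. The first $p-1$ gaps are each at least $1/(2\epsilon p)$, because $e^x-1\le2x$ on $[0,1]$. Hence
$$\epsilon^2\|\langle z\rangle\|^2\ge\frac{\epsilon^2}p\sum_{i<i'\le p}\big(\langle z_{i'}\rangle-\langle z_i\rangle\big)^2\ge\frac{p^2-1}{48p}\ge\frac p{64}.$$

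If $\ell=1$, let $t=\epsilon\lceil1/\epsilon\rceil\in[1,2]$. Adding $t$ to $\xi_1$ adds $t$ to $\epsilon\langle z_1\rangle$. So the squares of these two values sum to at least $1/2$. The shift changes the noise density by a factor of at most $e^2$, and therefore $(1+e^2)\,r(1)\ge1/2$.

In both cases $r(\ell)\ge\min(\ell,1/\epsilon)/64$, which proves the lower bound. The statement about $R(n,d)$ follows by taking runs of nearly equal length. $\square$

## C. PROOF OF THEOREM 5.3

Write $\rho=\rho_\lambda$. Constants may now depend on $\lambda$. Direct differentiation gives
$$\rho'=-K'\rho(1+\rho),\qquad\ln(1+\rho(x))=\int_x^\infty K'\rho.\tag{6}$$

For a run of length $\ell$, define
$$V(t)=\max_J\Big|\sum_{i\in J}\big(\mathrm{sign}(t-\xi_i)-K'(t)\big)\Big|,$$
where $J$ ranges over intervals of the run. Doob's $L^2$ inequality gives
$$EV(t)\le4\sqrt{\ell\,(1-K'(t)^2)}.\tag{7}$$

### Proof of the upper bound

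Take any sequence of inputs with at most $d$ runs, and define the measures
$$\nu_\epsilon(B)=\frac\epsilon d\,E\big\langle\#\{i:\epsilon z_i\in B\}\big\rangle .$$
Their masses tend to $\lambda$, and their fourth moments are bounded by Equation 4. So every subsequence has a further subsequence that converges weakly to a measure $\nu$ of mass $\lambda$, with convergence of second moments. By Jensen's inequality,
$$\frac{\epsilon^2R(S)}n\le\frac d{\epsilon n}\int x^2d\nu_\epsilon .$$
It therefore suffices to show that $\int x^2d\nu\le\int x^2\rho\,dx$.

**Part 1: Averaging out the noise.** Let $M=\lceil\epsilon^{-1/2}\rceil$ and $L=\lceil\epsilon^{-1/4}\rceil$. Define grid points $t_l$ by $K'(t_l)=l/L$ for $0\le l<L$. For $k\ge1$, let $t(k)$ be the largest grid point not exceeding $\epsilon(k-1)$. Then
$$X_i(k)\ge\epsilon\,\mathrm{sign}(t(k)-\xi_i),\qquad K'(t(k))\ge\max\big(0,\ K'(\epsilon k)-\epsilon-1/L\big).$$
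Within a run, the lowered cells that share a value of $t(z_i)$ form an interval. Write $V_j$ for the function $V$ of run $j$. In the notation of Lemma A.1,
$$\min_{\vec k}\Delta_{\vec k}\ge\epsilon\sum_{z_i>a+M}K'(\epsilon z_i)-\epsilon n\Big(\epsilon+\frac1L\Big)-\epsilon\sum_{j,l}V_j(t_l).$$
By Equation 7, the last term has expectation at most $4\epsilon L\sqrt{nd}$. So the two subtracted terms together have expectation $O(d\epsilon^{1/4})$.

Let $\delta=\epsilon(M+1)$, and let $x=\epsilon a$ range over the nonnegative multiples of $\delta$. Take expectations in Equation 2 and divide by $d$. Apply concavity of the logarithm, padding with zero terms if there are fewer than $d$ runs. This gives
$$\int_{[x+\delta,\infty)}K'\,d\nu_\epsilon\le\ln\Big(1+\frac{\nu_\epsilon([x,x+\delta))}{\epsilon M}\Big)+\beta_x\ln M+O(\epsilon^{1/4}),\tag{8}$$
where $\beta_x=E\langle b\rangle/d$. The first cell of a run has its value in at most one of the windows $I$. Hence $\sum_x\beta_x\le1$.

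**Part 2: Passing to the limit.** Let $q\ge0$ be continuous with compact support in $(0,\infty)$, and let $Q(x)=\int_0^xq$. Bound the logarithm in Equation 8 by a tangent line:
$$\ln(1+y)\le\ln(1+\rho(x))+\frac{y-\rho(x)}{1+\rho(x)}.$$
Multiply by $\delta q(x)$ and sum over $x$. We have $\delta\ln M\to0$ and $\delta/(\epsilon M)\to1$. The functions integrated against $\nu_\epsilon$ converge uniformly to bounded continuous functions. In the limit,
$$\int QK'\,d\nu\le\int q\ln(1+\rho)\,dx+\int\frac q{1+\rho}\,(d\nu-\rho\,dx).$$
By Equation 6, the first term on the right equals $\int QK'\rho\,dx$. Therefore
$$\int_{(0,\infty)}\Big(QK'-\frac{Q'}{1+\rho}\Big)(d\nu-\rho\,dx)\le0.\tag{9}$$

**Part 3: Choosing the test function.** Define
$$A=\frac{\int_0^\infty t^2\rho(1+\rho)\,dt}{\int_0^\infty\rho(1+\rho)\,dt},\qquad\varphi(x)=\frac1{\rho(x)}\int_x^\infty(t^2-A)\rho(1+\rho)\,dt\quad(x\ge0).$$
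Then $\varphi(0)=0$. Since $\rho(x)=\Theta(e^{-x})$, we also have $\varphi(x)=O(1+x^2)$. Put $\psi=\varphi'/(1+\rho)$. Equation 6 gives
$$\psi=\varphi K'+A-x^2,\qquad(\rho\psi)'=\rho\,(\varphi K''-2x).$$

We claim that $\psi>0$ on $(0,\infty)$. Wherever $\psi(x)\le0$, we have $\varphi K'\le x^2$. Since $K''/K'=1/(e^x-1)\le1/x$, this implies $\varphi K''\le x$ and hence $(\rho\psi)'<0$. So if $\rho\psi$ were ever nonpositive, it would decrease strictly from that point on. This contradicts $\rho\psi\to0$ at infinity.

We may therefore let $q$ increase to $\varphi'$ in Equation 9. Both $\varphi$ and $\varphi'$ are $O(1+x^2)$, so dominated convergence gives
$$\int_{(0,\infty)}(x^2-A)(d\nu-\rho\,dx)\le0 .$$
Reflection gives the same inequality on $(-\infty,0)$. The point $0$ contributes $-A\nu(\{0\})\le0$. Since $\nu$ and $\rho\,dx$ have equal mass, adding the three contributions yields $\int x^2d\nu\le\int x^2\rho\,dx$.

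### Proof of the lower bound

Use $d$ runs of length $\lfloor n/d\rfloor$ or $\lceil n/d\rceil$. By Part 2 of Appendix B, it suffices to show that $r(\ell)/\ell\to\Phi(\lambda)$ whenever $\epsilon\to0$ and $\epsilon\ell\to\lambda$.

**Part 1: Removing the noise.** In a free run,
$$\sum_i|\epsilon z_i-\xi_i|=\sum_i|\xi_i|+\sum_iK(\epsilon z_i)+\sum_i\int_0^{\epsilon z_i}\big(\mathrm{sign}(t-\xi_i)-K'(t)\big)\,dt .$$
For each $t$, the cells whose range of integration contains $t$ form an interval. So the last sum has absolute value at most $W=\int_{\mathbb R}V(t)\,dt$. Equation 7 and $1-K'(t)^2\le2e^{-|t|}$ give $EW=O(\sqrt\ell)$. Thus, with probability tending to one,
$$\pi\le e^{2\ell^{2/3}}\pi_0,\qquad\text{where }\pi_0(z)\propto\exp\Big(-\sum_iK(\epsilon z_i)\Big)\text{ on sorted }z.$$

**Part 2: The shape under $\pi_0$.** A sorted $z$ is determined by its occupation numbers $N_k=\#\{i:z_i=k\}$. Fix any $\mu'>0$ and put $p_k=e^{-\mu'-K(\epsilon k)}$. Then $\pi_0$ is the law of independent variables with $P(N_k=r)=(1-p_k)p_k^r$, conditioned on $\sum_kN_k=\ell$.

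Choose $\mu'$ so that $\sum_{k\ne0}EN_k=\ell-\ell^{2/3}$. By monotonicity in $\mu'$ and convergence of Riemann sums, this is possible for small $\epsilon$, and $\mu'\to\mu$.

The sum $\sum_{k\ne0}N_k$ has variance $O(\ell)$. So it lies in $[\ell-2\ell^{2/3},\ell]$ with probability tending to one. In that case $N_0$ makes up the exact difference with probability at least $e^{-O(\ell^{2/3})}$. The conditioning event therefore has probability at least $e^{-O(\ell^{2/3})}$.

Let $F(x)=\lambda^{-1}\int_{-\infty}^x\rho$, and fix $x$ and $\eta>0$. For small $|t|$ we have $\ln Ee^{t(N_k-EN_k)}\le Ct^2p_k$, and $\sum_kp_k=O(\ell)$. Chernoff's bound shows that, before conditioning,
$$P\Big(\Big|\frac1\ell\sum_{\epsilon k\le x}N_k-F(x)\Big|>\eta\Big)\le e^{-c\ell}$$
for large $\ell$, where $c$ may depend on $x$ and $\eta$. Conditioning and passing from $\pi_0$ to $\pi$ cost only a factor $e^{O(\ell^{2/3})}$.

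**Part 3: The posterior mean.** The function $F$ is continuous and strictly increasing. So for each $v\in(0,1)$, Part 2 shows that $\epsilon z_{\lceil v\ell\rceil}\to F^{-1}(v)$ in probability under the joint law of $(\xi,z)$.

Take $v$ uniform on $(0,1)$. By Equation 4, the fourth moment of $\epsilon z_{\lceil v\ell\rceil}$ is bounded, so the convergence also holds in $L^2$. By Jensen's inequality, $\epsilon\langle z_{\lceil v\ell\rceil}\rangle$ has the same $L^2$ limit. Hence
$$\frac{r(\ell)}\ell\to\int_0^1F^{-1}(v)^2\,dv=\Phi(\lambda).\qquad\square$$

## D. PROOF OF THEOREM 6.2

Gaussian densities are safe by [7]. For the converse, assume only that the inequality of Definition 6.1 holds at $\theta=0$ for all closed convex cones with nonempty interior. We show that $f$ is Gaussian. Throughout, $\xi'$ is an independent copy of $\xi$.

**Part 1: Gaussian coordinates may be added.** We claim that the inequality also holds for cones $\Theta\subseteq\mathbb R^{1+p}$ when the first noise coordinate has density $f$ and the others are independent $N(0,\sigma^2)$.

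Take $n=1+pN$ coordinates with density $f$. Let $\Pi:\mathbb R^n\to\mathbb R^{1+p}$ keep the first coordinate and replace each of $p$ blocks of size $N$ by its sum divided by $\sqrt N$. The rows of $\Pi$ are orthonormal. For the cone $\Pi^{-1}\Theta$, the estimator is
$$\delta=\xi-E[\xi'\mid\xi,\ \Pi(\xi-\xi')\in\Theta].$$
By exchangeability, the conditional expectation is constant on each block. So $\delta$ and $\xi$ have the same component in $\ker\Pi$. That component has expected squared length $p(N-1)\sigma^2$, and hence $E\|\Pi\delta\|^2\le(1+p)\sigma^2$.

Put $Y_N=\Pi\xi$ and $Y'_N=\Pi\xi'$. Then $\Pi\delta=D_N(Y_N)$, where
$$D_N(y)=\frac{E\big[(y-Y'_N)\mathbf 1_\Theta(y-Y_N')\big]}{P(y-Y'_N\in\Theta)}.$$
By the central limit theorem, $Y_N$ converges in law to the desired noise vector, and it is bounded in $L^2$. The limit has a density, and $\partial\Theta$ is a null set. So the numerator and denominator converge along every sequence $y_N\to y$. The limiting denominator is almost surely positive, as in Section 6.1. Skorokhod's representation and Fatou's lemma prove the claim.

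**Part 2: An inequality for one coordinate.** From now on $\xi$ is a scalar. Let $U\ge0$ be a $C^2$ function on $\mathbb R$ whose second derivative lies between two positive constants. Let $\langle\cdot\rangle_U$ denote expectation under the density proportional to $e^{-U(s)}f(\xi-s)$. We show that
$$E\langle s\rangle_U^2+\sigma^2E\langle sU'(s)\rangle_U\le\sigma^2.\tag{10}$$

Take an integer $k>\max(2,U(0))$ and a number $\gamma>0$, and put $\tau=\sigma\sqrt k$. Let $\Theta$ be the closure of
$$\Big\{(s,t,y)\in\mathbb R\times(0,\infty)\times\mathbb R^k:\ \|y\|\le\gamma t\Big(1-\frac{U(\tau s/t)}k\Big)\Big\}.$$
The function $tU(\tau s/t)$ is jointly convex, so $\Theta$ is a convex cone. Its interior is nonempty.

Apply Part 1 with Gaussian noise on $t$ and $y$, and discard the error in $y$. Let $\gamma\to0$. After division by $\gamma^k$, the integral of the likelihood over $y$ is at most $Ct^k$. It tends to a multiple, not depending on $(s,t)$, of
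$$w(s,t)=t^kv_k(x)^k,\qquad\text{where }x=\tau s/t\text{ and }v_k(x)=\max(0,1-U(x)/k).$$
Let $G\sim N(0,\sigma^2)$ be the observation of $t$. Let $\langle\cdot\rangle_k$ denote the posterior expectation for the prior $w$, given $(\xi,G)$. Dominated convergence and Fatou's lemma give
$$E\langle s\rangle_k^2+E\langle t\rangle_k^2\le(k+2)\sigma^2.$$

The derivative of $\langle t\rangle_k$ in $G$ is $\mathrm{Var}_k(t)/\sigma^2\ge0$. Stein's identity [17] therefore gives $E[G\langle t\rangle_k]=E\,\mathrm{Var}_k(t)$. Using this and then integrating by parts in $t$,
$$E\langle t\rangle_k^2=E\langle t(t-G)\rangle_k=\sigma^2E\langle1+t\,\partial_t\ln w\rangle_k=\sigma^2\Big(1+k+E\Big\langle\frac{xU'(x)}{v_k(x)}\Big\rangle_k\Big).$$
There are no boundary terms, because $w$ is $C^1$ in $t$ and $w\le t^k$. Consequently
$$E\langle s\rangle_k^2+\sigma^2E\Big\langle\frac{xU'(x)}{v_k(x)}\Big\rangle_k\le\sigma^2.\tag{11}$$

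Now fix $(\xi,G)$ and let $k\to\infty$. The density proportional to $t^ke^{-(t-G)^2/(2\sigma^2)}$ on $t>0$ has mode $\tau+O(1)$. Its logarithm has second derivative at most $-1/\sigma^2$. So $t/\tau\to1$ in probability under this density.

The posterior means in Equation 11 are ratios of integrals against this density times $f(\xi-s)\,ds$. The integrands are $v_k(x)^k$, $s\,v_k(x)^k$ and $xU'(x)v_k(x)^{k-1}$. They are bounded by $C(1+|s|)$, because $v_k^{k-1}\le e^{-U/2}$. So the two posterior means tend to $\langle s\rangle_U$ and $\langle sU'(s)\rangle_U$.

Finally, $xU'(x)$ is negative only on a bounded set, on which $v_k\ge1/2$ for large $k$. Thus $xU'(x)/v_k(x)$ is bounded below uniformly, and Fatou's lemma gives Equation 10.

**Part 3: The noise is sub-Gaussian.** Fix $a\in\mathbb R$ and $\eta>0$. Take $U(s)=\eta s^2+as$, plus a constant that makes it nonnegative. Since $sU'(s)\ge as$, Equation 10 implies
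$$E\big(\langle s\rangle_U+\sigma^2a/2\big)^2\le\sigma^2+\sigma^4a^2/4 .$$
Write $s=\xi-\xi'$. The posterior tilts the law of $\xi'$ by $e^{a\xi'-\eta(\xi-\xi')^2}$. Let $\eta\downarrow0$.

If $Ee^{a\xi}=\infty$, the tilted law escapes to infinity in the direction of $a$. Then $|\langle s\rangle_U|\to\infty$ for every $\xi$, contradicting Fatou's lemma. So $\Lambda(a)=\ln Ee^{a\xi}$ is finite for all $a$, and $\langle s\rangle_U\to\xi-\Lambda'(a)$. Fatou's lemma now gives
$$(\Lambda'(a)-\sigma^2a/2)^2\le\sigma^4a^2/4 .$$
Thus $\Lambda'(a)$ lies between $0$ and $\sigma^2a$, and so
$$\Lambda(a)\le\sigma^2a^2/2\quad\text{for all }a\in\mathbb R.\tag{12}$$

**Part 4: An equation for the characteristic function.** Let $U$ be as in Part 2, and apply Equation 10 to $\eta U$. Since $\langle s\rangle^2\ge\xi^2-2\xi\langle\xi'\rangle$,
$$-\frac2\eta E\big[\xi\langle\xi'\rangle_{\eta U}\big]+\sigma^2E\langle sU'(s)\rangle_{\eta U}\le0 .$$
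Let $E'$ denote expectation over $\xi'$ alone. Because $E'\xi'=0$,
$$\langle\xi'\rangle_{\eta U}=\frac{E'\big[\xi'(e^{-\eta U(\xi-\xi')}-1)\big]}{E'e^{-\eta U(\xi-\xi')}}.$$
The numerator is $O(\eta(1+\xi^2))$. By Jensen's inequality, the denominator is at least $e^{-C\eta(1+\xi^2)}$. The mean $\langle sU'(s)\rangle_{\eta U}$ has the same denominator and a numerator of size $O(1+\xi^2)$.

Equation 12 implies $Ee^{c\xi^2}<\infty$ for some $c>0$. So dominated convergence applies as $\eta\downarrow0$ and gives
$$\mathcal L(U):=2E[\xi\xi'U(\xi-\xi')]+\sigma^2E[(\xi-\xi')U'(\xi-\xi')]\le0 .$$

The functional $\mathcal L$ is linear. It satisfies $\mathcal L(1)=0$ and $\mathcal L(s^2)=-4\sigma^4+4\sigma^4=0$. For $t\ne0$, both functions $U(s)=t^2s^2+1\pm\cos(ts)$ meet the conditions of Part 2. Hence $\mathcal L(\cos(ts))=0$. In terms of $\chi(t)=Ee^{it\xi}$, this says
$$2|\chi'(t)|^2+\sigma^2t\,\frac d{dt}|\chi(t)|^2=0 .$$
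Near $t=0$, write $\chi'/\chi=\alpha+i\beta$ with $\alpha$ and $\beta$ real. The equation becomes
$$\alpha\,(\alpha+\sigma^2t)=-\beta^2.\tag{13}$$

**Part 5: All higher cumulants vanish.** Let $c_r$ be the $r$th cumulant of $\xi$. Near zero,
$$\alpha+i\beta=\sum_{r\ge2}\frac{c_r\,i^r\,t^{r-1}}{(r-1)!}.$$
Suppose that $c_r\ne0$ for some $r\ge3$, and take the least such $r$.

If $r$ is odd, Equation 12 fails for small $a$ of one sign.

If $r$ is even, then $\alpha\sim-\sigma^2t$ and $\alpha+\sigma^2t$ has exact order $t^{r-1}$. The left side of Equation 13 thus has exact order $t^r$. Any nonzero odd cumulant has order at least $r+1$, so the right side is $O(t^{2r})$. This is also a contradiction.

Hence $\Lambda(a)=\sigma^2a^2/2$ near zero, and $f$ is Gaussian. $\square$
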